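\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}\newcommand{\HH}{\mathbb H}
\newcommand{\A}{\mathcal A}\newcommand{\B}{\mathcal B}\newcommand{\M}{\mathcal M}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wick}[1]{\mathopen{:}\,#1\,\mathclose{:}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\title{Spectral Resolution and Capacity of\\ Polychromatic Ptychography with Random Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

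\begin{abstract}
Polychromatic ptychography records the sum of the diffraction patterns of several objects, one for each wavelength. We ask how many wavelengths can be separated and how close they may lie. We work in a discrete model with a mask of $\delta\times\delta$ pixels, a dense scan, and known wavelengths within one octave. The objects are fixed, their moduli are bounded above and below, and their width is a bounded multiple, at least two, of $\delta$.

Firstly, we show that for Gaussian masks a semidefinite program recovers all objects and the spectrum with high probability, exactly without noise and stably with noise. If all wavelengths see the same mask, a relative spacing of $\operatorname{polylog}(\delta)/\delta$ suffices. If the masks are independent, $\delta^2/\operatorname{polylog}(\delta)$ wavelengths are recovered at any spacing. The masks may be unknown, provided that they lie in known Gaussian subspaces of bounded dimension. Secondly, we show that both bounds are optimal up to logarithmic factors. In particular, for every common mask, recovery of more than $18\delta$ wavelengths is exponentially ill-conditioned.
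\end{abstract}

\section{Introduction}

In ptychography a localized beam, described by a mask, is moved across a specimen, and a far-field diffraction pattern is recorded at each position. If the light contains the wavelengths $\lambda_1\le\dots\le\lambda_L$, the detector adds their intensities and measures
\[
\mathfrak I(x,\xi)=\sum_{\ell=1}^L\frac1{\lambda_\ell^2}\Big|\int_{\R^2}f_\ell(y)\,w_\ell(y-x)\,\mathrm e^{-2\pi\mathrm i\,\xi\cdot y/\lambda_\ell}\,\mathrm dy\Big|^2 .
\]
Each wavelength has its own object $f_\ell$ and its own mask $w_\ell$. Recovering all $f_\ell$ gives a spectral image from one scan, without a monochromator. This was demonstrated experimentally in \cite{BCR} under the name information multiplexing; see also \cite{TM}.

Filbir and Melnyk \cite{FM} gave a discretization of this model and proved that variants of Amplitude Flow converge to critical points, for known and for unknown masks. Their result leaves open whether the true objects can be found. The answer must depend on the number and the spacing of the wavelengths, and the known criteria for this are heuristic. Cipiccia et al.\ \cite{Cip} ask what determines the energy resolution. From simulations and the coherence condition of \cite{SWH}, they conclude that a wavelength-independent mask separates two wavelengths when their relative spacing exceeds the ratio of image resolution to mask width. They also observe that chromatic optics can do better. For a single diffraction pattern, the number of wavelengths is estimated in \cite{MFM} by counting unknowns.

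For one wavelength there are uniqueness theorems \cite{FC} and recovery guarantees for specially designed masks \cite{IPSV}. The convex relaxation PhaseLift \cite{CSV} is understood for independent coded patterns \cite{CLS} and was applied to ptychography in \cite{Hor}. The closest rigorous results on superpositions concern blind demixing \cite{LS,JKS}. They build a dual certificate from independent batches of measurements. This is not available in ptychography, where every measurement involves the same mask.

In this paper we determine both limits, up to logarithmic factors, in the discrete model of \cite{FM}. The object has $d\times d$ pixels and the mask has $\delta\times\delta$ pixels. For the recovery results, $d/\delta\ge2$ is bounded, the scan is dense, the wavelengths are known and lie in an octave, and the objects are fixed with moduli bounded above and below.
\begin{itemize}
\item[(a)] \emph{One common Gaussian mask.} Trace minimization stably recovers all objects, with high probability, if the relative spacing of the wavelengths is at least $\operatorname{polylog}(\delta)/\delta$. This allows $\delta/\operatorname{polylog}(\delta)$ wavelengths.
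\item[(b)] \emph{Independent Gaussian masks.} The same holds for $\delta^2/\operatorname{polylog}(\delta)$ wavelengths, with no condition on their spacing.
\item[(c)] \emph{Optimality.} The spacing in (a) cannot be improved beyond logarithmic factors. For any common mask and $L>18\delta$, there are two far-apart tuples of objects whose data differ by an amount exponentially small in $L$. For any masks and $L\ge(d+\delta)^2$, every method fails for almost all objects.
\end{itemize}
Statements (a) and (b) are cases of Theorem \ref{thm:main}, and (c) is proved in Section \ref{sec:limits}. Thus the resolution criterion of \cite{Cip} is correct for a random mask, even for many wavelengths at once. However, a common mask stably separates only about the square root of the number of wavelengths that counting unknowns would allow. Theorem \ref{thm:main} needs no knowledge of the spectral weights. It also covers the blind problem when each mask is an unknown combination of a few known speckle patterns, a subspace model that we borrow from blind deconvolution \cite{ARR}. We know of no earlier global recovery guarantee for the model of \cite{FM}.

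The proof keeps only the long lags in the autocorrelation of each exit wave. On these lags the dilation by $\lambda_\ell$ decorrelates wavelengths that share a mask, and matrix chaos inequalities \cite{HP,BLNH} control the remaining crosstalk. This gives (a). For (b) we leave out one mask at a time, as in \cite{EK,DC}. We also shift the dual certificate so that its mean is exactly zero, which reduces its analysis to a martingale inequality.

Section \ref{sec:pre} collects the probabilistic and convex tools. Section \ref{sec:pp} sets up the model and proves the recovery theorem. Section \ref{sec:limits} contains the lower bounds, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{0,\dots,n-1\}$ and $e(t)=\mathrm e^{2\pi\mathrm it}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or linear map. Spaces of matrices and of tuples of matrices carry the Frobenius norm $\|\cdot\|_F$. For a random variable, $\|X\|_{(q)}=(\E|X|^q)^{1/q}$. The letter $C$ stands for absolute constants. We often use Schur's test: $\|A\|^2$ is at most the largest absolute row sum of $A$ times its largest absolute column sum.

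\subsection{Polynomials in Gaussian variables}

Let $(g_v)$ be independent standard complex Gaussian variables, and let $g_v^\#$ denote $g_v$ or $\bar g_v$. The Wick product $\wick{g^\#_{v_1}\cdots g^\#_{v_n}}$ is the component of the monomial that is orthogonal to all polynomials of lower degree. By Wick's formula \cite{Jan}, a monomial is a sum over all ways of pairing some factors $g_v$ with factors $\bar g_v$ of the same label, where each term is the Wick product of the unpaired factors. The variables $\wick{g_v\bar g_{v'}}=g_v\bar g_{v'}-1_{v=v'}$ are orthonormal.

If $X$ is a polynomial of degree at most four in Gaussian variables, with values in a normed space, then hypercontractivity \cite[Section 3.2]{dlPG} gives
\begin{equation}\label{eq:hyper}
\big\|\,\|X\|\,\big\|_{(q)}\le Cq^2\,\E\|X\|,\qquad q\ge1 .
\end{equation}

Consider matrices $A_{v_1\dots v_n}$ and a set $\mathcal R\subseteq\{1,\dots,n\}$. The \emph{flattening} $A_{\mathcal R}$ is the matrix with the entries $A_{v_1\dots v_n}(a,b)$, whose rows are indexed by $(a,(v_i)_{i\in\mathcal R})$ and whose columns are indexed by $(b,(v_i)_{i\notin\mathcal R})$.

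\begin{proposition}\label{pro:chaos}
Let $n\le4$ and $M=\sum A_{v_1\dots v_n}\wick{g^\#_{v_1}\cdots g^\#_{v_n}}$, with the same pattern of conjugations in all terms. If the number of variables and the dimensions of $M$ are at most $D\ge3$, then $\E\|M\|\le C(\log D)^2\max_{\mathcal R}\|A_{\mathcal R}\|$.
\end{proposition}

\begin{proof}
Write $g=n^{-1/2}(g^{(1)}+\dots+g^{(n)})$ with independent copies $g^{(i)}$. The conditional expectation of $g^{(1)\#}_{v_1}\cdots g^{(n)\#}_{v_n}$ given $g$ is $n^{-n/2}\wick{g^\#_{v_1}\cdots g^\#_{v_n}}$; see \cite[Chapter 4]{Jan}. By Jensen's inequality it suffices to bound $\sum A_{v_1\dots v_n}g^{(1)}_{v_1}\cdots g^{(n)}_{v_n}$. For this sum, after splitting into real and imaginary parts, the claim is the iterated noncommutative Khintchine inequality \cite[Theorem 2.4]{BLNH}.
\end{proof}

We also need a moment version of the Efron--Stein inequality. Let $X$ be a function of independent blocks of variables, and suppose that $X_\beta$ does not depend on block $\beta$. Then
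\begin{equation}\label{eq:ES}
\|X-\E X\|_{(q)}\le Cq\Big(\sum_\beta\|X-X_\beta\|_{(q)}^2\Big)^{1/2},\qquad q\ge2 .
\end{equation}
Indeed, the martingale difference created by revealing block $\beta$ has norm at most $2\|X-X_\beta\|_{(q)}$. Burkholder's inequality \cite{Bur} and Minkowski's inequality then give \eqref{eq:ES}.

\subsection{Reconstruction from sums of quadratic measurements}\label{sec:convex}

Let $u_1,\dots,u_L$ be unit vectors. Let $\B_\ell$ be linear maps from Hermitian matrices to a real Hilbert space, and put $\B H=\sum_\ell\B_\ell H_\ell$. Define
\[
T_\ell=\{u_\ell h^*+hu_\ell^*\},\qquad T=\bigoplus_\ell T_\ell,\qquad U=(u_\ell u_\ell^*)_\ell\in T,
\]
and let $\Phi_\ell$ and $\Phi$ be the restrictions of $\B_\ell$ to $T_\ell$ and of $\B$ to $T$. The orthogonal projection of a Hermitian matrix $V$ onto $T_\ell$ has Frobenius norm at most $\sqrt2\|Vu_\ell\|$. The next lemma is the usual argument with an inexact dual certificate \cite{Gro,CSV}.

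\begin{lemma}\label{lem:convex}
Let $\gamma,\sigma\in(0,1]$. Assume that $\Phi^*\Phi\succeq\sigma^2I$ and $\|\B_\ell\|\le1/\sigma$, and that Hermitian matrices $S_\ell$ and a vector $\nu$ satisfy, for all $\ell$,
\[
S_\ell u_\ell=u_\ell,\qquad I-S_\ell\succeq\gamma(I-u_\ell u_\ell^*),\qquad\|\B_\ell^*\nu-S_\ell\|\le\gamma/2 .
\]
Let $Z_\ell$ be nonnegative multiples of $u_\ell u_\ell^*$, and let $\hat Z_\ell\succeq0$ with $\sum\tr\hat Z_\ell\le\sum\tr Z_\ell$. Then $H=\hat Z-Z$ satisfies
\[
\|H\|_F\le\frac4{\gamma\sigma^2}\Big[(1+\|\nu\|)\,\|\B H\|+\|U-\Phi^*\nu\|_F\,\|H\|_F\Big].
\]
\end{lemma}

\begin{proof}
Split $H=H^T+H^\perp$ with $H^T\in T$. Then $H_\ell^\perp=(I-u_\ell u_\ell^*)\hat Z_\ell(I-u_\ell u_\ell^*)\succeq0$. Put $\tau=\sum\tr H^\perp_\ell$. The projection of $(S_\ell)_\ell$ onto $T$ is $U$, and hence
\begin{align*}
0\ge\sum_\ell\tr H_\ell&=\sum_\ell\langle I-S_\ell,H_\ell\rangle+\sum_\ell\langle S_\ell-\B_\ell^*\nu,H_\ell\rangle+\langle\nu,\B H\rangle\\
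&\ge\gamma\tau-\tfrac\gamma2\tau-\|U-\Phi^*\nu\|_F\|H\|_F-\|\nu\|\,\|\B H\| .
\end{align*}
Moreover, $\sigma\|H^T\|_F\le\|\B H\|+\tau/\sigma$ and $\|H^\perp\|_F\le\tau$. Combining the three inequalities proves the claim.
\end{proof}

\section{Polychromatic Ptychography}\label{sec:pp}

\subsection{Discretization and assumptions}

Let $\Omega=[d]^2$, $P=[\delta]^2$, $N=\delta^2$ and $\theta_\ell=\lambda_1/\lambda_\ell$. The objects $x_\ell\in\C^\Omega$ and the masks $w_\ell\in\C^P$ are extended by zero. The scan $\M\subset\Z^2$ consists of shifts $m$ for which $m+P$ meets $\Omega$, so $|\M|\le(d+\delta)^2$. The discrete measurements of \cite{FM}, with $\lambda_\ell^{-1}$ absorbed into $w_\ell$, are
\begin{equation}\label{eq:model}
y_{m,k}=\sum_{\ell=1}^L\Big|\sum_{p\in P}x_\ell(m+p)\,w_\ell(p)\,e(-\theta_\ell\,k\cdot p/d)\Big|^2+\eta_{m,k},\qquad m\in\M,\ k\in[d]^2,
\end{equation}
where $\eta$ is real noise. Below, $C_0$ is a sufficiently large absolute constant.

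\begin{assumption}\label{ass}
We have $d\ge2\delta\ge4$, the numbers $\theta_\ell\in[1/2,1]$ are known, and the following conditions hold.
\begin{itemize}
\item[(A1)] The objects are deterministic, and $0<\kappa\le|x_\ell(a)|\le1$ for all $a\in\Omega$.
\item[(A2)] If $a,b\in\Omega$ and $|a-b|_\infty\le\delta/2$, then $n(a,b):=\#\{m\in\M:a,b\in m+P\}\ge N/\omega$.
\item[(A3)] The indices $\ell$ are partitioned into groups $\beta$, called bands, of sizes $L_\beta\le L_*$. Each band has $r$ known modes $g_{\beta,i}\in\C^P$, $i\in[r]$. All entries of all modes are independent standard complex Gaussians. For $\ell\in\beta$,
\[
w_\ell=\sum_{i\in[r]}c_\ell(i)\,g_{\beta,i}
\]
with an arbitrary, deterministic and unknown vector $c_\ell\in\C^r$.
\item[(A4)] With $\Theta=r\omega\kappa^{-1}(d/\delta)\log d$, we have $LL_*\le\delta^2/\Theta^{C_0}$. Distinct indices $\ell,\ell'$ in the same band satisfy $|\theta_\ell-\theta_{\ell'}|\ge\Theta^{C_0}/\delta$.
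\end{itemize}
\end{assumption}

The full scan satisfies (A2) with $\omega=4$. A raster with step $h\le\delta/4$ satisfies it with $\omega=16h^2$. For $r=1$ we have the non-blind problem with unknown spectral weights $|c_\ell|^2$, which may be zero or of very different sizes.

Bold letters denote a pixel together with a mode index. Thus $\bp=(i,p)$, $m+\bp=(i,m+p)$ and $g_\ell(\bp)=g_{\beta,i}(p)$ for $\ell\in\beta$. With $z_\ell=c_\ell\otimes x_\ell\in\C^{[r]\times\Omega}$, the measurements become $y=\sum_\ell\A_\ell(z_\ell z_\ell^*)+\eta$, where
\[
(\A_\ell Z)_{m,k}=\sum_{\bp,\bq}e\big(-\theta_\ell\,k\cdot(p-q)/d\big)\,g_\ell(\bp)\overline{g_\ell(\bq)}\,Z(m+\bp,m+\bq).
\]
Given a bound $\eta_0\ge\|\eta\|$, we reconstruct by solving the semidefinite program
\begin{equation}\label{eq:sdp}
\text{minimize }\sum_\ell\tr Z_\ell\quad\text{subject to}\quad Z_\ell\succeq0,\quad\Big\|\sum_\ell\A_\ell Z_\ell-y\Big\|\le\eta_0 .
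\end{equation}
We will apply Lemma \ref{lem:convex} with $u_\ell=\hat c_\ell\otimes x_\ell/\|x_\ell\|$. Here $\hat c_\ell=c_\ell/\|c_\ell\|$, or any unit vector if $c_\ell=0$.

Assumption \ref{ass} is in force for the rest of this section. We write $A\lesssim B$ if $A\le\Theta^CB$, where $C$ does not depend on $C_0$. For example, $d\lesssim\delta$ and $\|u_\ell\|_\infty\lesssim N^{-1/2}$. Since $\Theta\ge2$, condition (A4) makes
\[
\varepsilon:=\sqrt{LL_*/N}\in[d^{-1},\Theta^{-C_0/2}]
\]
smaller, and $\delta$ larger, than any of the finitely many powers of $\Theta$ that we shall meet.

For a random $X\ge0$ we write $X\prec B$ if $\|X\|_{(D\log d)}\le\Theta^{C(D)}B$ for each fixed $D\ge1$. All such bounds will be uniform in the indices involved. By the inequalities of H\"older and Minkowski, $\prec$ is preserved by products, sums, Euclidean norms, and maxima of $d^C$ variables. By Markov's inequality, $X\prec B$ implies $X\lesssim B$ with probability at least $1-d^{-20}$. If $X$ is the norm of a polynomial of degree at most four, then $\E X\lesssim B$ implies $X\prec B$ by \eqref{eq:hyper}.

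\subsection{Filtering the diffraction patterns}

The filter constructed here is used only in the analysis. Let $t=\lceil100\log_2d\rceil$, $n_0=\lfloor d/(4t)\rfloor$ and $\rho=8t$. Let $\chi$ be the $t$-fold convolution of the uniform probability distribution on $[n_0]^2$. It is supported in $[0,d/4]^2$, and $\|\chi\|_\infty\lesssim d^{-2}$. Its transform $\hat\chi(v)=\sum_k\chi(k)e(k\cdot v/d)$ satisfies
\[
|\hat\chi(v)|=\prod_{i=1,2}\Big|\frac{\sin(\pi n_0v_i/d)}{n_0\sin(\pi v_i/d)}\Big|^t\le2^{-t}\le d^{-100}\qquad\text{if }\rho\le|v|_\infty\le d-\rho .
\]
If $|v|_\infty\le1/2$, the phases in the sum lie in an interval of length $\pi/2$, so $|\hat\chi(v)|^2\ge1/2$. Put
\[
\varphi(v)=\hat\chi(v)1_{|v|_\infty\le\rho},\qquad\alpha=\kappa^2/1000,\qquad\mathcal S=\{s\in\Z^2:\alpha\delta/4\le|s|_\infty\le\delta/2+1\}.
\]
Let $\HH$ be the real Hilbert space of functions $f:\M\times\mathcal S\to\C$ with $f(m,-s)=\overline{f(m,s)}$. We define two maps into $\HH$ by
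\begin{align*}
(\mathcal Fy)(m,s)&=N^{-1/2}\sum_k\chi(k)\,e(k\cdot s/d)\,y_{m,k},\\
(\B_\ell Z)(m,s)&=N^{-1/2}\sum_{\bp,\bq}\varphi\big(s-\theta_\ell(p-q)\big)\,g_\ell(\bp)\overline{g_\ell(\bq)}\,Z(m+\bp,m+\bq).
\end{align*}
The operator $\mathcal F\A_\ell$ is $\B_\ell$ with $\hat\chi$ in place of $\varphi$, and all arguments satisfy $|s-\theta_\ell(p-q)|_\infty\le3\delta/2\le d-\rho$. Hence $\mathcal F\A-\B$ has at most $4d^{10}$ matrix entries, each bounded by $d^{-100}\max|g|^2$. Together with Parseval's identity this gives
\begin{equation}\label{eq:filter}
\|\mathcal F\|\lesssim N^{-1},\qquad\|\mathcal F\A-\B\|\prec d^{-90}.
\end{equation}

The interaction of two wavelengths is described by the kernel
\[
K_{\ell\ell'}(j,j')=\sum_{s\in\mathcal S}\overline{\varphi(s-\theta_\ell j)}\,\varphi(s-\theta_{\ell'}j'),\qquad j,j'\in\Z^2 .
\]
We have $|K_{\ell\ell'}|\lesssim1$. If $K_{\ell\ell'}(j,j')\ne0$, then $|\theta_\ell j-\theta_{\ell'}j'|_\infty\le2\rho$ and $|j|_\infty,|j'|_\infty\ge\alpha\delta/8$. For such $j$ and distinct $\ell_1,\ell_2$ in one band, (A4) gives $|(\theta_{\ell_1}-\theta_{\ell_2})j|_\infty>4\rho$. Therefore $K$ has the following properties, which also hold with the primed and unprimed variables exchanged.
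\begin{itemize}
\item[(K1)] $K_{\ell\ell'}(0,j')=0$.
\item[(K2)] Given $\ell,\ell',j$, the number of $j'$ with $K_{\ell\ell'}(j,j')\ne0$ is $\lesssim1$.
\item[(K3)] Given $\ell,j,j'$, each band contains at most one $\ell'$ with $K_{\ell\ell'}(j,j')\ne0$. If $\ell\neq\ell'$ lie in the same band, then $K_{\ell\ell'}(j,j)=0$.
\end{itemize}
For $a,b\in\Omega$ write $a\sim b$ if $\alpha\delta\le|a-b|_\infty\le\delta/2$. In this case the integer point nearest to $\theta_\ell(a-b)$ belongs to $\mathcal S$. Hence the symmetric weight
\begin{equation}\label{eq:W}
W_\ell(a,b)=N^{-1}n(a,b)\,K_{\ell\ell}(a-b,a-b)
\end{equation}
satisfies $0\le W_\ell\lesssim1$ everywhere and $W_\ell(a,b)\ge1/(2\omega)$ for $a\sim b$.

\subsection{The long lags determine each object}

We now show that nothing essential is lost by using only the pairs $a\sim b$. Partition $\Omega$ into a grid of rectangular cells with sides between $\delta/20$ and $\delta/10$.

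\begin{lemma}\label{lem:poincare}
For every $v\in\C^\Omega$ and either sign,
\begin{equation}\label{eq:poincare}
\sum_{a,b\in\Omega}|v_a\pm v_b|^2\lesssim\sum_{a\sim b}|v_a\pm v_b|^2 .
\end{equation}
Moreover, $\|H\|_F^2\lesssim\sum_{\ba,\bb:\,a\sim b}|H(\ba,\bb)|^2$ for all $H\in T_\ell$.
\end{lemma}

\begin{proof}
Join two cells if their positions in the grid have maximum-norm distance two. Pixels in joined cells satisfy $a\sim b$. Two cells with a common side are joined to a common third cell, and the graph contains a triangle. So any two cells are connected by a walk of odd length $n\le Cd/\delta$. Choose independent uniform pixels $a_0,\dots,a_n$ in the cells of this walk. As $n$ is odd, $v_{a_0}\pm v_{a_n}$ is a signed sum of the terms $v_{a_i}\pm v_{a_{i+1}}$. Apply the Cauchy--Schwarz inequality, take expectations, and sum over the $\lesssim1$ pairs of cells. This proves \eqref{eq:poincare}.

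The second claim is invariant under unitary maps of $\C^r$, so we may assume that $\hat c_\ell$ is the first basis vector. The nonzero blocks of $H$ are then $x_\ell h_0^*+h_0x_\ell^*$, the matrices $h_ix_\ell^*$ with $i\ge1$, and their adjoints. For $h_ix_\ell^*$ the claim holds by (A1), since each $a$ has $\gtrsim N$ neighbours $b\sim a$. For the first block write $h_0=(v+\mathrm iv')x_\ell$ entrywise, with real $v,v'$. Its entries are
\[
x_\ell(a)\overline{x_\ell(b)}\,\big[(v_a+v_b)+\mathrm i(v'_a-v'_b)\big],
\]
and the claim follows from (A1) and \eqref{eq:poincare}.
\end{proof}

\begin{lemma}\label{lem:S}
There are deterministic Hermitian matrices $S_\ell$ and a number $1\ge\gamma\gtrsim1$ such that $S_\ell u_\ell=u_\ell$ and $I-S_\ell\succeq\gamma(I-u_\ell u_\ell^*)$. The entries satisfy $|S_\ell(\ba,\bb)|\lesssim1/N$ and vanish unless $a\sim b$.
\end{lemma}

\begin{proof}
Write $x=x_\ell$. We construct a symmetric matrix $F=F^0+F^1\ge0$ (entrywise), supported on the pairs $a\sim b$, with row sums $|x_a|^2$. Let $F^0(a,b)=\kappa^2(8N)^{-1}1_{a\sim b}$. The remaining masses $\pi_a=|x_a|^2-\sum_bF^0(a,b)$ lie in $[\kappa^2/2,1]$.

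Fix a cell and list its pixels column by column. In this order, place consecutive arcs $J_a$ of length $\pi_a$ on a circle. Its circumference is $\Pi\ge\kappa^2N/800$. For $a,b$ in the cell put
\[
F^1(a,b)=\frac2\Pi\operatorname{area}\{(\tau,\tau')\in J_a\times J_b:\operatorname{dist}(\tau,\tau')\ge\Pi/4\},
\]
and put $F^1=0$ between different cells. The row sums of $F^1$ are $\pi_a$, and $F^1\le2/\Pi\lesssim1/N$. If $|a-b|_\infty<\alpha\delta$, then $J_a$ and $J_b$ lie in an arc of length at most $(\alpha\delta+1)\delta/10<\Pi/4$, so $F^1(a,b)=0$.

Let $S(a,b)=F(a,b)/(\bar x_ax_b)$. Then $Sx=x$. If $h=(x_av_a)_a$ is orthogonal to $x$, then \eqref{eq:poincare} gives
\[
h^*(I-S)h=\frac12\sum_{a,b}F(a,b)|v_a-v_b|^2\gtrsim\frac1N\sum_{a,b}|x_ax_b|^2|v_a-v_b|^2=\frac{2\|x\|^2\|h\|^2}N\gtrsim\|h\|^2 .
\]
The matrix $S_\ell=\hat c_\ell\hat c_\ell^*\otimes S$ has the required properties.
\end{proof}

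Define $G_\ell(\ba,\bb)=S_\ell(\ba,\bb)/W_\ell(a,b)$ for $a\sim b$, and $G_\ell(\ba,\bb)=0$ otherwise. The entries of $G_\ell$ are $\lesssim1/N$. For each band put
\[
\phi_\beta=\sum_{\ell\in\beta}\B_\ell G_\ell\in\HH .
\]

\subsection{Crosstalk between wavelengths}

The first lemma concerns a single wavelength and a fixed vector in the data space.

\begin{lemma}\label{lem:single}
We have $\|\B_\ell\|\prec1$. Furthermore, there is a deterministic set $\Psi_\ell\subset\HH$ of at most $d^5$ vectors of norm $\lesssim1$ such that, for every deterministic $f\in\HH$,
\begin{align}
\|\Phi_\ell^*f\|_F+|\langle f,\B_\ell G_\ell\rangle|&\prec N^{-1/2}\|f\|,\label{eq:s1}\\
\|\B_\ell^*f\|&\prec N^{-1/2}\|f\|+\max_{\psi\in\Psi_\ell}|\langle\psi,f\rangle|.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Since $r\lesssim1$, it suffices to treat one pair of mode indices. Call the two modes $g$ and $g'$; they may coincide. By Schur's test the matrix $(\varphi(s-\theta_\ell j))_{s,j}$ has norm $\lesssim1$, and its column $j=0$ vanishes.

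For a fixed $j\ne0$, the sum $\sum_pg(p)\overline{g'(p-j)}Z(m+p,m+p-j)$ is a convolution applied to the $j$-th diagonal of $Z$. Embed it in a cyclic convolution on $\Z_{2d}^2$. Each eigenvalue is a sum of at most $N$ orthonormal variables, so it is $\prec\sqrt N$. This proves $\|\B_\ell\|\prec1$.

Let $\tilde f(m,j)=\sum_s\overline{\varphi(s-\theta_\ell j)}f(m,s)$, extended by zero for $m\notin\M$. Then $\|\tilde f\|\lesssim\|f\|$, $\tilde f(m,0)=0$, and
\[
(\B_\ell^*f)(a,b)=N^{-1/2}\sum_m\tilde f(m,a-b)\,\overline{g(a-m)}\,g'(b-m).
\]
In the entry $a$ of $(\B_\ell^*f)u_\ell$, distinct pairs $(m,b)$ give orthonormal monomials. So this entry has second moment $\lesssim N^{-2}\|f\|^2$. Summing over $a$ bounds $\Phi_\ell^*f$. In $\langle f,\B_\ell G_\ell\rangle$ the coefficient of $g(p)\overline{g'(q)}$ is $N^{-1/2}\sum_m\overline{\tilde f(m,p-q)}G_\ell(m+p,m+q)$. Its squared modulus is $\lesssim N^{-2}\sum_m|\tilde f(m,p-q)|^2$. Summing over $p,q$ gives $\lesssim\|f\|^2/N$, which proves \eqref{eq:s1}.

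For \eqref{eq:s2} we use Proposition \ref{pro:chaos}. The nonzero coefficients are $N^{-1/2}\tilde f(m,p-q)$, at the matrix position $(a,b)=(m+p,m+q)$ and with the labels $(p,q)$. There are four flattenings.
\begin{itemize}
\item With rows $(a,p,q)$ and columns $b$, the columns have disjoint supports and norms at most $N^{-1/2}\|\tilde f\|$. The case of rows $a$ and columns $(b,p,q)$ is symmetric.
\item With rows $(a,q)$ and columns $(b,p)$, the matrix is block diagonal according to the value of $a+q=b+p$. Within a block, the pair $(m,p-q)$ determines $(p,q)$. So each block has Frobenius norm at most $N^{-1/2}\|\tilde f\|$.
\item With rows $(a,p)$ and columns $(b,q)$, the matrix is block diagonal according to $m$. Each block is a submatrix of a circulant on $\Z_{2\delta}^2$ with the eigenvalues
\[
N^{-1/2}\sum_{|j|_\infty<\delta}\tilde f(m,j)\,e\big(\xi\cdot j/(2\delta)\big),\qquad\xi\in[2\delta]^2 .
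\]
These are real linear functionals of $f$ with norm $\lesssim1$. We let $\Psi_\ell$ consist of the vectors that represent them.\qedhere
\end{itemize}
\end{proof}

By conditioning, \eqref{eq:s1} and \eqref{eq:s2} also apply to a random $f$ that is independent of the band of $\ell$. The second lemma treats all wavelengths together, including those that share their modes.

\begin{lemma}\label{lem:cross}
We have $\|\phi_\beta\|\prec\sqrt{L_*}$, $\|\sum_\beta\phi_\beta\|\prec\sqrt L$ and
\begin{equation}\label{eq:cross}
\|\B_\ell^*\phi_\beta-S_\ell\|\prec\sqrt{L_*/N}\qquad\text{for }\ell\in\beta .
\end{equation}
There is a number $1\ge\sigma\gtrsim1$ such that the event $\mathcal G=\{\sigma^2I\preceq\Phi^*\Phi\preceq\sigma^{-2}I\}$ has probability at least $1-\exp(-\log^3d)$.
\end{lemma}

\begin{proof}
The inner product of $\B_\ell H$ and $\B_{\ell'}H'$ is
\begin{multline}\label{eq:quartic}
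\frac1N\sum_{m,\bp_1,\dots,\bp_4}K_{\ell\ell'}(p_1-p_2,p_3-p_4)\;\overline{g_\ell(\bp_1)}\,g_\ell(\bp_2)\,g_{\ell'}(\bp_3)\,\overline{g_{\ell'}(\bp_4)}\\
\times\overline{H(m+\bp_1,m+\bp_2)}\,H'(m+\bp_3,m+\bp_4).
\end{multline}
Apply Wick's formula. By (K1), only the pairings $(1,3)$ and $(2,4)$ can occur, and only if $\ell,\ell'$ lie in the same band. If both occur, then $\ell=\ell'$ by (K3). Hence
\[
\B_\ell^*\B_{\ell'}=1_{\ell=\ell'}\mathcal W_\ell+\mathcal Q_{\ell\ell'}+\mathcal V_{\ell\ell'} .
\]
Here $\mathcal W_\ell$ is entrywise multiplication by the weight \eqref{eq:W}, and $\mathcal Q$ and $\mathcal V$ collect the Wick products of order two and four. In particular $\E\B_\ell^*\phi_\beta=S_\ell$ for $\ell\in\beta$. Also $\E\|\sum\B_\ell G_\ell\|^2=\sum\langle G_\ell,\mathcal W_\ell G_\ell\rangle$ for any set of indices. Each term is $\lesssim1$, which proves the first two bounds.

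\emph{Terms of order two.} The pairing $(1,3)$ contributes the operator that maps $H$ to the matrix with the entries
\begin{equation}\label{eq:Q}
\frac1N\sum_{\bb'}K_{\ell\ell'}(a-b,a-b')\,H(\ba,\bb')\sum_{m\in\M:\ a,b,b'\in m+P}\wick{g_\ell(\bb-m)\overline{g_\ell(\bb'-m)}} .
\end{equation}
For Hermitian $H$, the pairing $(2,4)$ contributes the adjoint matrix. The inner sum has at most $N$ orthonormal terms, so it is $\prec\sqrt N$. By (K2) and Schur's test, $\|\mathcal Q_{\ell\ell'}\|\prec N^{-1/2}$. Since only indices in one band interact, the block operator $(\mathcal Q_{\ell\ell'})$ has norm $\prec L_*/\sqrt N\le\varepsilon$.

Now take $H=G_{\ell'}$ in \eqref{eq:Q} and sum over $\ell'\in\beta$, with $\ba,\bb$ fixed. By (K2), $\lesssim L_*$ values of $\bb'$ occur. By (K3), each of them comes from a single $\ell'$, so its coefficient is $\lesssim N^{-2}$. Distinct pairs $(m,\bb')$ give orthonormal variables. Thus each of the $\lesssim N^2$ entries has second moment $\lesssim L_*N^{-3}$, and
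\begin{equation}\label{eq:QG}
\Big\|\sum_{\ell'\in\beta}\mathcal Q_{\ell\ell'}G_{\ell'}\Big\|_F\prec\sqrt{L_*/N}.
\end{equation}

\emph{Terms of order four.} Write $H\in T$ as $H_\ell=u_\ell h_\ell^*+h_\ell u_\ell^*$ with $u_\ell^*h_\ell$ real, so that $\|H_\ell\|_F^2\ge2\|h_\ell\|^2$. The form $\sum_{\ell,\ell'}\langle H_\ell,\mathcal V_{\ell\ell'}H_{\ell'}\rangle$ splits into four bilinear forms in $h$ and $\bar h$. Each has a matrix as in Proposition \ref{pro:chaos}. Its row index is $(\ell,m+\bp_1)$ or $(\ell,m+\bp_2)$, and its column index is $(\ell',m+\bp_3)$ or $(\ell',m+\bp_4)$. The label of the $i$-th Gaussian factor consists of its band and $\bp_i$. Every tuple $(\ell,\ell',m,\bp_1,\dots,\bp_4)$ with $K\neq0$ in \eqref{eq:quartic} contributes a coefficient of modulus $\lesssim N^{-2}$.

Consider a flattening with $n$ labels on the row side, and count the tuples that contribute to one row. The row fixes $\ell$, one pixel and $n$ of the $\bp_i$. Once all $\bp_i$ are chosen, that pixel determines $m$.
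\begin{itemize}
\item If $n\le3$, choose $\ell'$ and $3-n$ further $\bp_i$. By (K2) the last one has $\lesssim1$ choices. The count is $\lesssim LN^{3-n}$.
\item If $n=4$, all $\bp_i$ and the band of $\ell'$ are fixed. By (K3) the count is at most one.
\end{itemize}
Columns are counted in the same way, with $4-n$ in place of $n$. The product of the two counts is $\lesssim LN^3$ for $n\in\{0,4\}$ and $\lesssim L^2N^2$ otherwise. By Schur's test and $L\le N$, every flattening has norm
\[
\lesssim N^{-2}\big(\sqrt L\,N^{3/2}+LN\big)\lesssim\sqrt{L/N}.
\]
So the form of order four has norm $\prec\sqrt{L/N}\le\varepsilon$ on $T$.

The same count applies to $\sum_{\ell'\in\beta}\mathcal V_{\ell\ell'}G_{\ell'}$. Here $\ell$ is fixed, the row index is $m+\bp_1$, the column index is $m+\bp_2$, the coefficients are again $\lesssim N^{-2}$, and $\ell'$ has at most $L_*$ choices. This matrix therefore has norm $\prec\sqrt{L_*/N}$. Together with \eqref{eq:QG} we obtain \eqref{eq:cross}.

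Finally, we have shown that $\E\|\Phi^*\Phi-\E\Phi^*\Phi\|\lesssim\varepsilon$. By \eqref{eq:hyper} with $q=\log^3d$ and Markov's inequality, this norm is $\lesssim\varepsilon$ outside an event of probability $\exp(-\log^3d)$. By \eqref{eq:W} and Lemma \ref{lem:poincare}, all eigenvalues of $\E\Phi^*\Phi$ lie between $\Theta^{-C}$ and $\Theta^C$. The claim about $\mathcal G$ follows from (A4).
\end{proof}

\subsection{Recovery of the objects and the masks}

The vector $\sum_\beta\phi_\beta$ is an approximate certificate, but it does not solve $\Phi^*\nu=U$ accurately. We correct it by least squares. With many bands, this correction can have a large norm, and it depends on all masks. The next proposition shows that its effect on each single wavelength is still small.

\begin{proposition}\label{pro:cert}
There is a random vector $\nu\in\HH$ with
\[
\|\nu\|\prec\sqrt L,\qquad\|U-\Phi^*\nu\|_F\prec d^{-9},\qquad\max_\ell\|\B_\ell^*\nu-S_\ell\|\prec\varepsilon .
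\]
\end{proposition}

\begin{proof}
Let $\mu=d^{-10}$. For a deterministic $f\in\HH$, to be chosen below, define
\begin{equation}\label{eq:nu}
\nu_0=f+\sum_\beta\phi_\beta,\qquad Y=(\mu I+\Phi^*\Phi)^{-1}(U-\Phi^*\nu_0),\qquad\nu=\nu_0+\Phi Y .
\end{equation}
Then $U-\Phi^*\nu=\mu Y$ and $\nu=R(\nu_0+\mu^{-1}\Phi U)$, where
\[
R=(I+\mu^{-1}\Phi\Phi^*)^{-1}=I-\Phi(\mu I+\Phi^*\Phi)^{-1}\Phi^*,\qquad0\preceq R\preceq I .
\]
All inverses in this proof have norm at most $\mu^{-1}$. So, for $\|f\|\le d^2$, all quantities are bounded by $d^C(1+\max|g|)^C$. By Lemma \ref{lem:cross} and the Cauchy--Schwarz inequality, their restrictions to the complement of $\mathcal G$ are $\prec d^{-10}$. We may therefore use the bounds that define $\mathcal G$ in every estimate of type $\prec$. In particular,
\begin{equation}\label{eq:nunorm}
\|Y\|_F+\|\nu\|\prec\sqrt L+\|f\| .
\end{equation}

\emph{Step 1: centering.} Let $\psi$ be a deterministic unit vector. On $\mathcal G$ we have $\langle\psi,(I-R)\psi\rangle\le\sigma^{-2}\|\Phi^*\psi\|_F^2$, and \eqref{eq:s1} gives $\E\|\Phi^*\psi\|_F^2\lesssim L/N$. Hence $\E R\succeq I/2$. Let $\bar\nu$ be the expectation of $\nu$ for $f=0$. In general $\E\nu=\bar\nu+(\E R)f$. We choose $f=-(\E R)^{-1}\bar\nu$. Then
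\[
\E\nu=0,\qquad\|f\|\le2\|\bar\nu\|\lesssim\sqrt L .
\]
The first two claims now follow from \eqref{eq:nunorm} and $\sqrt L\le d$.

\emph{Step 2: leaving out one band.} Fix $\beta$. Split $\Phi=(\Phi_\beta,\Phi_-)$ into the part of band $\beta$ and the rest, and split $U$ and $Y$ likewise. Put
\[
R_\beta=(I+\mu^{-1}\Phi_-\Phi_-^*)^{-1},\qquad\nu^\beta=R_\beta(\nu_0-\phi_\beta+\mu^{-1}\Phi_-U_-).
\]
This is the construction \eqref{eq:nu} without band $\beta$. So $R_\beta$ and $\nu^\beta$ are independent of the modes of that band, and $\|\nu^\beta\|\prec\sqrt L$ as in \eqref{eq:nunorm}. Inserting $Y_-=\mu^{-1}(U_--\Phi_-^*\nu)$ into \eqref{eq:nu} yields
\begin{equation}\label{eq:loo}
\nu=\nu^\beta+R_\beta(\phi_\beta+\Phi_\beta Y_\beta).
\end{equation}
Inserting this into $\mu Y_\beta=U_\beta-\Phi_\beta^*\nu$ gives
\begin{equation}\label{eq:schur}
(\mu I+\Phi_\beta^*R_\beta\Phi_\beta)Y_\beta=(U_\beta-\Phi_\beta^*\phi_\beta)-\Phi_\beta^*\nu^\beta+\Phi_\beta^*(I-R_\beta)\phi_\beta .
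\end{equation}
The operator on the left is a Schur complement of $\mu I+\Phi^*\Phi$, so it is at least $\sigma^2I$ on $\mathcal G$.

By \eqref{eq:cross}, the first term on the right has norm $\prec L_*/\sqrt N\le\varepsilon$. By \eqref{eq:s1} and independence, the second has norm $\prec\sqrt{L_*/N}\sqrt L=\varepsilon$. For the third, note that $\|(I-R_\beta)\phi_\beta\|\le\sigma^{-1}\|\Phi_-^*\phi_\beta\|_F$ on $\mathcal G$, and that $\phi_\beta$ is independent of $\Phi_-$. So \eqref{eq:s1} bounds this norm by $\prec\sqrt{L/N}\sqrt{L_*}=\varepsilon$. We conclude that
\begin{equation}\label{eq:small}
\|(I-R_\beta)\phi_\beta\|\prec\varepsilon,\qquad\|Y_\beta\|_F\prec\varepsilon .
\end{equation}

\emph{Step 3: linear functionals.} Let $\psi$ be deterministic with $\|\psi\|\lesssim1$. The vector $R_\beta\psi$ has norm $\lesssim1$ and is independent of band $\beta$. By \eqref{eq:loo}, \eqref{eq:s1} and \eqref{eq:small},
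\[
|\langle\psi,\nu-\nu^\beta\rangle|\le\sum_{\ell\in\beta}|\langle R_\beta\psi,\B_\ell G_\ell\rangle|+\|\Phi_\beta^*R_\beta\psi\|_F\,\|Y_\beta\|_F\prec L_\beta/\sqrt N .
\]
We have $\sum_\beta L_\beta^2/N\le\varepsilon^2$ and $\E\nu=0$. Thus \eqref{eq:ES} gives $|\langle\psi,\nu\rangle|\prec\varepsilon$. By the last display, also
\begin{equation}\label{eq:func}
|\langle\psi,\nu^\beta\rangle|\prec\varepsilon .
\end{equation}

\emph{Step 4: the spectral norm.} For $\ell\in\beta$, identity \eqref{eq:loo} gives
\[
\B_\ell^*\nu-S_\ell=(\B_\ell^*\phi_\beta-S_\ell)+\B_\ell^*\nu^\beta+\B_\ell^*\big[R_\beta\Phi_\beta Y_\beta-(I-R_\beta)\phi_\beta\big].
\]
The first term has norm $\prec\varepsilon$ by \eqref{eq:cross}. For the second we apply \eqref{eq:s2} conditionally on the other bands, and then use $\|\nu^\beta\|\prec\sqrt L$ and \eqref{eq:func}. The third has Frobenius norm $\prec\varepsilon$ by \eqref{eq:small} and $\|\B_\ell\|\prec1$.
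\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, under Assumption \ref{ass}, the following holds with probability at least $1-d^{-10}$. For all $\eta_0\ge0$ and all noise vectors with $\|\eta\|\le\eta_0$, every solution $\hat Z$ of \eqref{eq:sdp} satisfies
\begin{equation}\label{eq:main}
\Big(\frac1L\sum_{\ell=1}^L\|\hat Z_\ell-z_\ell z_\ell^*\|_F^2\Big)^{1/2}\le\Theta^{C_0}\,\frac{\eta_0}{\delta^2}.
\end{equation}
In particular, for $\eta_0=0$ the solution is unique and equals $(z_\ell z_\ell^*)_\ell$. It shows which $c_\ell$ vanish, and for all other $\ell$ it determines $x_\ell$ and $w_\ell$ up to constant factors.
\end{theorem}

\begin{proof}
With probability at least $1-d^{-10}$, the event $\mathcal G$ occurs, and the bounds of Proposition \ref{pro:cert}, of \eqref{eq:filter} and $\max_\ell\|\B_\ell\|\prec1$ all hold with $\lesssim$ in place of $\prec$. For large $C_0$ we then have $\|\B_\ell^*\nu-S_\ell\|\le\gamma/2$. Thus Lemma \ref{lem:convex} applies, after decreasing $\sigma$ by a power of $\Theta$ if necessary.

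Let $H_\ell=\hat Z_\ell-z_\ell z_\ell^*$. The true tuple is feasible, so $\sum\tr H_\ell\le0$ and $\|\sum\A_\ell H_\ell\|\le2\eta_0$. By \eqref{eq:filter}, $\|\B H\|\lesssim\eta_0/N+d^{-90}\|H\|_F$. Lemma \ref{lem:convex} now yields
\[
\|H\|_F\lesssim\sqrt L\,\eta_0/N+d^{-9}\|H\|_F .
\]
Since $\Theta^{C_0}\le d^2$, the last term can be absorbed on the left. This proves \eqref{eq:main}. Finally, a nonzero matrix $z_\ell z_\ell^*$ determines $c_\ell\otimes x_\ell$ up to a phase, and hence both factors up to scalars.
\end{proof}

To interpret \eqref{eq:main}, let $\|c_\ell\|=1$. Up to powers of $\Theta$, the matrix $z_\ell z_\ell^*$ has norm $\delta^2$ and the data of one wavelength have norm $\delta^4$. So the root mean square relative error is $\lesssim$ the size of the noise relative to the data of one wavelength.

\begin{corollary}\label{cor}
Let $\theta_\ell\in[1/2,1]$ be known, and assume (A1)--(A3). Let $r$, $\omega$, $1/\kappa$ and $d/\delta\ge2$ be bounded, and let $\delta$ be large. Then the conclusion of Theorem \ref{thm:main} holds in each of the following cases.
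\begin{itemize}
\item[(a)] All wavelengths share the same modes, and $|\theta_\ell-\theta_{\ell'}|\ge(\log\delta)^C/\delta$ for $\ell\ne\ell'$.
\item[(b)] Different wavelengths have independent modes, and $L\le\delta^2/(\log\delta)^C$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $\delta$ we have $\Theta\le\log^2\delta$. In (a) there is one band, and the spacing forces $L_*=L\le\delta/(\log\delta)^C$. In (b) we have $L_*=1$. So (A4) holds with $C=2C_0$.
\end{proof}

\section{Limits of Multiplexing}\label{sec:limits}

In this section the masks and the scan are arbitrary, Assumption \ref{ass} is dropped, and $y$ denotes the noiseless data \eqref{eq:model}. The lower bounds hold for known masks, and therefore also for the blind problem.

\subsection{A common mask}

We allow a little more than a common mask. A phase plate with optical path length $h(p)\lambda_1$ produces the masks
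\begin{equation}\label{eq:plate}
w_\ell(p)=w(p)\,e(\theta_\ell h(p)),\qquad0\le h(p)\le h_0 .
\end{equation}
A common mask is the case $h_0=0$. Fix signs $\varsigma\in\{\pm1\}^\Omega$ with $|\sum_a\varsigma_a|\le1$. Let $I_{\max}$ be the peak intensity produced by the two objects $1_\Omega$ and $\varsigma$, that is, the supremum of
\[
\Big|\sum_px(m+p)\,w(p)\,e(\theta h(p)-\xi\cdot p)\Big|^2
\]
over $x\in\{1_\Omega,\varsigma\}$, $m\in\M$, $\theta\in\R$ and $\xi\in\R^2$. We always have $I_{\max}\le\|w\|_1^2$. The following argument adapts the finite difference construction used in super-resolution \cite{Don}.

\begin{theorem}\label{thm:lower}
Suppose that $n\ge2$ of the numbers $\theta_\ell$ lie in an interval of length $\Delta$, and that their masks have the form \eqref{eq:plate}. Then there are two tuples of objects $x^+$ and $x^-$, which do not depend on the masks and have moduli in $[2^{-1/2},1]$, with the following properties. For some $\ell$ we have $\|x_\ell^\pm\|^2=d^2$ and $|\langle x_\ell^+,x_\ell^-\rangle|\le1$. For all $m$ and $k$,
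\begin{equation}\label{eq:lower}
|y^+_{m,k}-y^-_{m,k}|\le2n\,I_{\max}\,\frac{\big(\pi\Delta(2\delta+h_0)\big)^{n-1}}{(n-1)!}.
\end{equation}
If $n-1\ge18\Delta(2\delta+h_0)$, the right-hand side is at most $4n2^{-n}I_{\max}$.
\end{theorem}

\begin{proof}
For the $n$ given indices choose real numbers $t_\ell$ with $\max|t_\ell|=1$ and $\sum t_\ell\theta_\ell^j=0$ for $j=0,\dots,n-2$. Put $t_\ell=0$ for all other indices, and let $x_\ell^\pm=(1\pm\mathrm it_\ell\varsigma)/\sqrt2$ on $\Omega$. If $|t_\ell|=1$, then $|x^\pm_\ell|=1$ and $|\langle x^+_\ell,x^-_\ell\rangle|=|\sum_a\varsigma_a|\le1$.

Fix $m$ and $k$. Let $E_1(\theta)$ and $E_2(\theta)$ be the sums $\sum_px(m+p)w(p)e(\theta(h(p)-k\cdot p/d))$ for $x=1_\Omega$ and $x=\mathrm i\varsigma$. Then
\[
y^+_{m,k}-y^-_{m,k}=\sum_\ell t_\ell F(\theta_\ell),\qquad F=2\operatorname{Re}(E_1\overline{E_2}).
\]
The function $F$ is a linear combination of exponentials $e(\theta v)$ with $|v|\le2\delta+h_0$, and $|F|\le2I_{\max}$ on $\R$. Bernstein's inequality gives $|F^{(n-1)}|\le2I_{\max}(2\pi(2\delta+h_0))^{n-1}$. Subtract from $F$ its Taylor polynomial of degree $n-2$ at the midpoint of the interval. This does not change the sum, and the remainder estimate gives \eqref{eq:lower}. The last claim follows from $(n-1)!\ge((n-1)/\mathrm e)^{n-1}$ and $\pi\mathrm e<9$.
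\end{proof}

The objects $x^+_\ell$ and $x^-_\ell$ are almost orthogonal for some $\ell$. Hence, once the noise can be as large as $y^+-y^-$, every method makes a relative error of order one on one of the two tuples. We record three consequences.

First, take a common mask and wavelengths within an octave, so that $\Delta=1/2$. If $L>18\delta$, the two data sets differ entrywise by at most $4L2^{-L}\|w\|_1^2$.

Second, take two wavelengths and a common Gaussian mask. A union bound over a grid of $C\delta^2$ values of $\xi$ shows that $I_{\max}\le C\delta^2\log d$ with high probability. Then \eqref{eq:lower} gives $\|y^+-y^-\|\le Cd^2\delta^3\Delta\log d$. An estimate of the form \eqref{eq:main}, for any method and for both tuples, therefore requires $\Delta\ge\Theta^{-C}/\delta$. So the spacing in Corollary \ref{cor}(a) is optimal up to logarithmic factors.

Third, a phase plate can stably separate substantially more than $\delta$ wavelengths in an octave only if its path differences $h_0$ are at least of the order of $L$.

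\subsection{Arbitrary masks}

For general masks the limit is set by the number of measurements.

\begin{theorem}\label{thm:count}
Let $d\ge2$ and $L\ge|\M|$. For any masks, a measurable map of the noiseless data can return $(x_\ell x_\ell^*)_\ell$ only for a Lebesgue null set of objects.
\end{theorem}

\begin{proof}
The data are a polynomial map from $\R^{2Ld^2}$ to $\R^{|\M|d^2}$. Outside a null algebraic set its Jacobian has constant rank. There, in suitable local coordinates, the level sets are parallel affine spaces of dimension at least $2Ld^2-|\M|d^2>L$. On each level set the reconstruction is constant. So it is correct at most on one orbit of the $L$ phase rotations, which has dimension at most $L$. Fubini's theorem completes the proof.
\end{proof}

For random masks, another application of Fubini's theorem shows that the probability of success is zero for almost all objects. Since $|\M|\le(d+\delta)^2$, Corollary \ref{cor}(b) is optimal up to logarithmic factors.

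\section{Conclusion and Discussion}\label{sec:disc}

For densely scanned, nonvanishing objects of size comparable to the mask, we have determined up to logarithmic factors how many wavelengths ptychography can stably separate. For a mask shared by all wavelengths, this number is the width of the mask in pixels. For masks that may vary freely with the wavelength, it is the area. Gaussian masks and the program \eqref{eq:sdp} attain both bounds. The gap between them quantifies the benefit of chromatic illumination that was observed in \cite{Cip}.

Theorem \ref{thm:main} has several limitations. It loses unspecified powers of $d/\delta$, of the scan parameter $\omega$ and of the subspace dimension $r$. It thus allows these quantities to grow like small powers of $\delta$, but it is not sharp for large fields of view or sparse scans, and it does not cover completely unknown masks. The wavelengths must belong to a known list. The guarantee holds for each fixed tuple of objects, and not for all tuples at once. We have not optimized $C_0$, so the result describes scaling laws and gives no practical constants.

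Finally, the program \eqref{eq:sdp} has polynomial size but is far more expensive than the gradient methods of \cite{FM}. It remains open whether those methods, suitably initialized, reach the same limits.

\end{document}
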